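# The Most Accurate Way to Sort with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sorting is a convenient way to rank items from noisy pairwise comparisons, and the guarantees available under the Bradley–Terry model center on Quicksort. We ask which sorting algorithm returns the most accurate ranking. For many items of similar strength, we give a sharp answer. To first order in the spread of the parameters, the accuracy of any sorting algorithm is determined by the number of comparisons that cross each position of its output. For Quicksort, this profile is the Takagi function. No algorithm exceeds the binary entropy function, and we construct algorithms that approach it at all positions at once. The best rank correlation is therefore $1/\log 2\approx1.44$ times that of Quicksort. We also show that, with Poisson parameters of any rate, no sorting algorithm improves on the displacement of Quicksort by more than a constant factor.

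## 1 Introduction

Suppose that $n$ items must be ranked by a judge who compares two at a time and sometimes errs. Maystre and Grossglauser [2015] propose to let an off-the-shelf sorting algorithm choose the questions. In support of this, they prove that one run of Quicksort already gives a good ranking under the Bradley–Terry (BT) model.

Their method treats the sorting algorithm as a black box, which invites a question: what is the best thing to put in the box? Without noise, all sorting algorithms return the same ranking and differ only in cost. With noise they also differ in accuracy, and they face an unusual constraint. A sorting algorithm must respect every answer it receives, so it cannot learn about an item without restricting where that item may be placed.

In this paper, we determine how accurate a single sort can be. We begin in Section 2 with a detour through a counting problem. We show (a) that when the items are close in strength, the accuracy of every sorting algorithm is a linear function of the numbers of comparisons that cross the cuts of its output, and (b) that these numbers obey an entropy bound. In Section 3 we show (c) that Quicksort falls short of the bound, and (d) that a new algorithm comes arbitrarily close to it. Finally, in Section 4 we prove (e) that under Poisson parameters of rate $\lambda$, every sorting algorithm has expected average displacement $\Omega(\min\{\lambda,n\})$, which Quicksort matches.

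**Notations.** Two items are *related* if a chain of observed wins leads from one to the other. A *sorting algorithm* is any adaptive, possibly randomized procedure that compares only unrelated items and stops when all pairs are related. Every comparison sort takes this form once its redundant queries are answered from the earlier outcomes. We place no limit on computation, and the algorithm may know the distribution of the parameters.

Let $\sigma(i)$ be the output rank of item $i$ and $\tau(i)$ its true rank. Let $U_s$ and $V_s$ be the sets of the top $s$ items under $\sigma$ and $\tau$. The average displacement and Spearman's rank correlation are

$$\Delta=\frac1n\sum_i|\sigma(i)-\tau(i)|=\frac2n\sum_{s=1}^n|U_s\setminus V_s|,\qquad r=\frac{12}{n^3-n}\sum_{s,k=1}^n\Big(|U_s\cap V_k|-\frac{sk}n\Big).\tag{1}$$

Logarithms are natural unless a base is shown, and $h(p)=-p\log_2p-(1-p)\log_2(1-p)$.

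### 1.1 Bradley–Terry Model

Each item $i$ has a parameter $\theta_i$, and larger parameters rank higher. Given the parameters, $i$ beats $j$ with probability $f(\theta_i-\theta_j)$, where $f(x)=1/(1+e^{-x})$, independently of other comparisons. We draw the parameters i.i.d., so the order of the input carries no information.

In Sections 2 and 3, $\theta_i=\varepsilon z_i$, where $0<\varepsilon\le1/2$ and the $z_i$ have an arbitrary continuous distribution on $[-1,1]$ with mean zero. The dynamic range $\max_{i,j}e^{\theta_i-\theta_j}$ is then at most $e^{2\varepsilon}$. Every outcome has conditional probability within $\varepsilon/2$ of $1/2$. With $z_q$ such that $P(z>z_q)=q$, we define

$$\mu(q)=E\big[z\,\mathbf 1\{z>z_q\}\big]\in[0,1].$$

In Section 4, the parameters are uniform on $[0,n/\lambda]$, or they are the first $n$ points of a Poisson process of rate $\lambda$, in random order.

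### 1.2 Related Work

Maystre and Grossglauser [2015] bound the average displacement of Quicksort by $O(\lambda^3)$. In a later version [2017], they obtain $O(\lambda^2)$ and observe a lower bound that is constant in $n$, without addressing its dependence on $\lambda$. Ailon [2008] proves that Quicksort places $i$ ahead of $j$ with probability exactly $f(\theta_i-\theta_j)$, a fact that Szörényi et al. [2015] use for rank elicitation. El Mesaoudi-Paul et al. [2018] study the outputs of Quicksort and insertion sort as statistical models. These works analyze particular algorithms, whereas we optimize over all of them.

Under other noise models, Alonso et al. [2004] analyze Quicksort when the error probability does not depend on the pair. Funke et al. [2005] show that Quicksort is order-optimal when an adversary controls the comparisons between items of nearby rank. This is the closest precedent for Section 4. Their adversary can withhold information, whereas BT comparisons, if repeated, reveal the whole ranking. Braverman and Mossel [2008] and Geissmann et al. [2018] obtain accurate rankings by overruling some outcomes, which a sorting algorithm in our sense cannot do.

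We borrow several techniques. Fixing a candidate top set and following the runs consistent with it goes back to Fussenegger and Gabow [1979]. Encoding a hypothesis by the times at which a predictor errs is due to Ben-David et al. [2009]. The use of balanced comparisons and of the volume of a partial order is classical [Kahn and Saks, 1984], as is the nesting of maximizers on a lattice [Topkis, 1978].

## 2 Accuracy vs. Crossing Comparisons

At any moment of a run, call a set $A$ of items a *head* if no member has lost to a non-member. A comparison *crosses* $A$ if exactly one of its items lies in $A$. Let $m(A)$ be the number of crossing comparisons so far. At the end of the run, $U_s$ is the only head of size $s$, and we write $m_s=m(U_s)$.

### 2.1 An Entropy Bound

**Claim 1.** Suppose that every outcome has conditional probability at most $\gamma<1$. Then, at any stopping time,

$$E\sum_{A\text{ head},\ |A|=s}\gamma^{-m(A)}\le\binom ns.$$

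In particular, $E\,m_s\le(1+O(\varepsilon))\,n\,h(s/n)$.

*Proof.* Fix $A$. A crossing comparison multiplies $\gamma^{-m(A)}\mathbf 1\{A\text{ is a head}\}$ by $1/\gamma$ with probability at most $\gamma$, and by zero otherwise. Other comparisons leave it unchanged. It is thus a supermartingale started at one, and we sum over $A$. The last statement follows from Jensen's inequality, with $\gamma=(1+\varepsilon)/2$ and $\binom ns\le2^{nh(s/n)}$. ∎

### 2.2 Crossing Comparisons Determine the Accuracy

A random ranking has $E|U_s\cap V_k|=sk/n$. The next theorem says that each crossing comparison adds the same amount to this baseline, whichever algorithm is used.

**Theorem 1.** For every sorting algorithm and all $1\le s,k\le n$,

$$E|U_s\cap V_k|=\frac{sk}n+\frac\varepsilon2\,\mu\Big(\frac kn\Big)E\,m_s+O\Big(n\varepsilon^2\log\frac1\varepsilon+\sqrt n\Big),$$

where the implied constant is absolute.

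We outline the argument and defer the proof to Appendix A. While an item has been in few comparisons, its posterior is tilted in proportion to its wins minus its losses. Summed over $U_s$, these scores give exactly $m_s$.

The difficulty is that, for fixed $\varepsilon$ and large $n$, items may be compared so often that this approximation fails. We show that a short piece of advice lets us predict whether an item will belong to $U_s$ after only $O(\log(1/\varepsilon))$ of its comparisons, on average. What the algorithm learns about the item afterwards comes too late to be used.

Together with Claim 1, the theorem gives a limit for all sorting algorithms.

**Corollary 1.** With $p=s/n$ and $q=k/n$, every sorting algorithm satisfies

$$\frac1nE|U_s\cap V_k|\le pq+\frac\varepsilon2\,\mu(q)\,h(p)+O\Big(\varepsilon^2\log\frac1\varepsilon+\frac1{\sqrt n}\Big).$$

## 3 Ranking by Balanced Sorting

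We now ask how close an algorithm can come to this limit. Section 3.1 treats Quicksort, Section 3.2 gives an optimal construction, and Section 3.3 compares the two.

### 3.1 Analysis of Quicksort

Let $\|x\|$ be the distance from $x$ to the nearest integer. The Takagi function is $T(p)=\sum_{l\ge0}2^{-l}\|2^lp\|$. It is known to describe the response of a binary expansion to a small bias in its digits [Hata and Yamaguti, 1984].

**Claim 2.** For Quicksort, $E\,m_s/n=T(s/n)+o(1)$, uniformly in $s$, as $\varepsilon\to0$ and $n\to\infty$.

*Proof.* Fix a depth $d$. With probability tending to one, every partition in the first $d$ levels splits its items in proportions $1/2+o(1)$. If the items of such a partition end up in positions $(u,v]$, then $\max\{0,\min(s-u,v-s)\}+o(n)$ of its comparisons cross $U_s$. Level $l<d$ therefore contributes $n2^{-l}\|2^ls/n\|+o(n)$ in expectation.

All deeper crossing comparisons belong to a single recursive call, of expected size at most $(2^{-d}+o(1))n$. By Claim 1, their expected number is at most a constant times this size. Now let $d\to\infty$. ∎

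At the median, for example, $T(1/2)=1/2$ whereas $h(1/2)=1$.

### 3.2 Balanced Sort

With fair coins, the sum in Claim 1 is a martingale, and the loss comes from Jensen's inequality. This suggests choosing comparisons that keep such sums almost constant.

Fix integers $M$ and $B$, and let $p_j=j/M$. Within a block of $B$ items, define for each head $A$, each item $a$ and each $0<j<M$

$$w_j(A)=p_j^{|A|}(1-p_j)^{B-|A|}\,2^{m(A)},\qquad Z_j=\sum_{A\text{ head}}w_j(A),\qquad\pi_j(a)=\frac1{Z_j}\sum_{A\text{ head},\ A\ni a}w_j(A).$$

A pair $a,b$ is *balanced* if it is unrelated and $|\pi_j(a)-\pi_j(b)|\le1/\log B$ for every $j$.

**Algorithm 1** Balanced Sort

1. Split the items into blocks of size $B$, setting aside the fewer than $B$ that remain.
2. In each block, compare balanced pairs until none is left.
3. In each block, let $A_j$ be the largest head that maximizes $w_j$. Let $A_0$ be empty and $A_M$ the whole block. Call $A_j\setminus A_{j-1}$ the $j$-th layer.
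4. List the first layers of all the blocks, one block after another, then the second layers, and so on. Order each layer consistently with the outcomes. Put the items set aside last.
5. Take the items in the order of this list. Move each one up past its predecessor for as long as the two have not yet been compared and it wins their comparison.

We check in Appendix B that the $A_j$ are well defined and nested, and that this is a sorting algorithm. It does not depend on the distribution of $z$. For fixed $M$ and $B$, it makes $O(n)$ comparisons in expectation in the present setting.

**Theorem 2.** For every $\eta>0$ there are $M$, $B$, $n_0$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, Algorithm 1 satisfies

$$E\,m_s\ge n\big(h(s/n)-\eta\big)\qquad\text{for all }s.$$

The proof is in Appendix B. Balanced comparisons keep each $Z_j$ close to one on the exponential scale. When no balanced pair remains, few heads are left, so one of them must have a large weight. This forces it to have about $Bh(p_j)$ crossing comparisons.

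### 3.3 The Optimal Constants

**Corollary 2.** Fix the distribution of $z$, and let $\varepsilon\to0$ with $\varepsilon^2n\to\infty$. Quicksort satisfies

$$\frac{E\Delta}n=\frac13-\varepsilon\int_0^1\mu\varphi+o(\varepsilon),\qquad E\,r=6\varepsilon\int_0^1\mu\int_0^1\varphi+o(\varepsilon)$$

with $\varphi=T$. The smallest $E\Delta$ and the largest $E\,r$ over all sorting algorithms are given by the same formulas with $\varphi=h$.

*Proof.* Substitute Theorem 1 into (1). Use Claim 2 for Quicksort and Corollary 1 for the limit. Theorem 2, with $\eta\to0$ slowly, attains both optima at once. ∎

There is no upper limit on $n$ in terms of $\varepsilon$, so we may let $n\to\infty$ first at a fixed dynamic range.

Since $\int T=1/2$ and $\int h=1/(2\log2)$, **the best rank correlation is asymptotically $1/\log2$ times that of Quicksort, for every distribution of $z$.**

If the parameters are uniform on an interval of length $\varepsilon$, then $\mu(q)=q(1-q)/2$. Using $\int_0^1p(1-p)\|2^lp\|\,dp=1/24+4^{-l}/96$, we obtain the following first-order values.

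| | $1/3-E\Delta/n$ | $E\,r$ |
|---|---|---|
| Quicksort | $\varepsilon/21\approx0.048\,\varepsilon$ | $\varepsilon/4$ |
| Best sorting algorithm | $7\varepsilon/(144\log2)\approx0.070\,\varepsilon$ | $\varepsilon/(4\log2)\approx0.361\,\varepsilon$ |

## 4 The Case of General Dynamic Range

When the parameters are more spread out, one might hope for a larger gain over Quicksort. We show that it is never more than a constant factor.

Ailon's identity, quoted in Section 1.2, bounds the expected number of pairs that Quicksort inverts by $\binom n2Ef(-|\theta_1-\theta_2|)\le n\lambda\log2$. The total displacement is at most twice the number of inversions [Diaconis and Graham, 1977]. Hence Quicksort has $E\Delta\le\min\{2\lambda\log2,\,n\}$.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\lambda>0$, in both the uniform and the Poisson model, every sorting algorithm satisfies

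$$E\Delta\ge c\min\{\lambda,n\}.$$

The proof, in Appendix C, translates the parameters of $U_s$ together, which affects only the crossing comparisons. Suppose that $U_s$ is nearly correct. If many crossing comparisons were at risk of going the other way, moving $U_s$ up makes the run much more likely. If few were, we can move $U_s$ down at little cost, which packs almost all the items into an improbably short interval. In both cases, the original configuration must have been rare.

## 5 Conclusion

We have identified the accuracy limit of sorting when items are close in strength. It is set by the binary entropy function and approached by comparing balanced pairs. Quicksort does not reach this limit, but its displacement has the optimal order at every Poisson rate.

Our sharp constants are first-order in $\varepsilon$, and the optimal constant for a large dynamic range remains open. Balanced Sort also needs large blocks and enumerates their heads. It would be useful to know whether a practical algorithm reaches the same limit.

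## A Analysis of Crossing Comparisons

We prove Theorem 1. By conditioning on its coins, we may assume that the algorithm is deterministic. Fix $s$ and $q=k/n$, and put

$$\psi(z)=\mathbf 1\{z>z_q\}-q,\qquad\mu=\mu(q)=E[z\psi(z)].$$

The sets $V_k$ and $\{i:z_i>z_q\}$ are nested, and their sizes differ by at most $\sqrt n$ in expectation. It therefore suffices to show that

$$E\sum_{i\in U_s}\psi(z_i)=\frac\varepsilon2\,\mu\,E\,m_s+O\big(n\varepsilon^2\log(1/\varepsilon)\big).\tag{2}$$

### A.1 Marking Items with Advice

Let $K=\lceil\varepsilon^{-4}\rceil$. Given a set $\omega\subseteq\{1,\dots,n\}$, called the *advice*, we mark items with 0 or 1 as the run proceeds. The marks do not affect the algorithm.

Let $G$ be the acyclic graph on the unmarked items, with an edge from the winner to the loser of each comparison between them. Ancestors and descendants are taken in $G$ and include the item itself.

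To *assign* 1 to an item is to mark all its ancestors 1. To assign 0 is to mark all its descendants 0. Marked items are removed from $G$ one at a time, in an order in which each is a source or a sink when removed.

After each comparison, we apply two rules.

1. If an unmarked item has just beaten an item marked 1, assign it 1. If it has just lost to an item marked 0, assign it 0.
2. While some item has at least $K$ ancestors or at least $K$ descendants, take the first such item and make a *guess*. The default value is 0 if the item has at least $K$ ancestors, and 1 otherwise. For the $j$-th guess of the run, assign the default if $j\notin\omega$, and the opposite value if $j\in\omega$.

When the algorithm stops, each remaining item $i$ is marked $\mathbf 1\{i\in U_s\}$, and these items are removed in output order.

Before each comparison, every item of $G$ has fewer than $K$ ancestors and fewer than $K$ descendants. These numbers are therefore below $2K$ at all times.

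Because $U_s$ is a head, Rule 1 and the propagation to ancestors and descendants turn correct marks into correct marks. Hence there is an advice $\omega^*$, depending on the whole run, under which every item $i$ is marked $\mathbf 1\{i\in U_s\}$: it lists the guesses whose default is wrong. Each of these guesses marks at least $K$ items, so $|\omega^*|\le n/K$. Thus $\omega^*$ takes at most $e^H$ values, where

$$H=\frac nK\log(eK)=O\big(n\varepsilon^4\log(1/\varepsilon)\big).$$

For each *fixed* $\omega$, consider the filtration that reveals the outcomes in order, and reveals $z_i$ when $i$ is removed from $G$, just after its mark is decided. All conditional expectations below are computed for fixed $\omega$, and only then evaluated at $\omega^*$. The first lemma bounds the cost of this substitution.

**Lemma 1.** For each $\omega$, let $(X_t^\omega)$ be martingale differences with $|X_t^\omega|\le I_t^\omega$, where $I_t^\omega\in\{0,1\}$ is predictable. Then

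$$\Big|E\sum_tX_t^{\omega^*}\Big|\le\Big(2H\,E\sum_tI_t^{\omega^*}\Big)^{1/2}.$$

*Proof.* For fixed $\omega$ and real $\beta$, Hoeffding's lemma gives $E\exp(\beta\sum X_t^\omega-\frac{\beta^2}2\sum I_t^\omega)\le1$. Summing over the possible values of $\omega^*$ and applying Jensen's inequality yields

$$\beta\,E\sum X_t^{\omega^*}-\frac{\beta^2}2E\sum I_t^{\omega^*}\le H.$$

Now optimize over $\beta$. ∎

Call a comparison *open* if at least one of its items is unmarked when it is made. Let $N$ be the number of open comparisons under $\omega^*$.

**Lemma 2.** $EN=O(n\log K)$.

*Proof.* Let $v(G)$ be the volume of the polytope of vectors $y$, with one coordinate in $[0,1]$ per unmarked item, such that $y_a>y_b$ for every edge $a\to b$. It equals one at the start and at the end of the run.

We first show that removing an item multiplies $v$ by at most $2K$. Let $a$ be a source and $D$ the set of its other descendants. Multiplying the coordinates in $D$ by $t\in(0,1)$ maps the polytope of $G-a$ into the slice $y_a=t$ of the polytope of $G$, up to a null set. Hence

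$$v(G)\ge v(G-a)\int_0^1t^{|D|}\,dt\ge\frac{v(G-a)}{2K}.$$

The case of a sink is symmetric.

Next, we designate in advance one outcome of each open comparison as *costly*.

- If both items are unmarked, the two outcomes split the polytope, and we choose one that keeps at most half of its volume. By the preceding bound, such outcomes occur at most $n\log_2(2K)$ times.
- If one item is marked, we choose the outcome that triggers Rule 1. Such outcomes occur at most $n$ times.

Each open comparison has its costly outcome with conditional probability at least $1/4$. Lemma 1, applied to the centered indicators of these outcomes, gives

$$EN/4\le n\log_2(4K)+\sqrt{2H\,EN}.$$

Since $H\le n$, the lemma follows. ∎

Let $d_i$ be the number of comparisons of item $i$ before its removal, and $e_i$ its wins minus its losses in them. Put $g(x)=\sqrt{1+x^2}-1$. This function is within constant factors of $\min(x^2,|x|)$, and $|g'|,|g''|\le1$.

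**Lemma 3.** For fixed $\omega$, just before $z_i$ is revealed,

$$E[\psi(z_i)\mid\text{past}]=\frac\varepsilon2\mu e_i+O\big(\varepsilon^2d_i+g(\varepsilon e_i)\big).$$

*Proof.* Condition also on all $z_j$ with $j\ne i$. The marks are functions of the outcomes, so they carry no further information. Since $\log f(x)=-\log2+x/2+O(x^2)$, the posterior density of $z_i$ with respect to its prior is proportional to

$$\exp\big(\varepsilon e_iz_i/2+O(\varepsilon^2d_i)\big).$$

If $|\varepsilon e_i|\le1$ and $\varepsilon^2d_i\le1$, expand the exponential and use $E\psi(z)=Ez=0$ and $E[z\psi(z)]=\mu$. Otherwise, $\varepsilon^2d_i+g(\varepsilon e_i)$ is at least a constant times $1+|\varepsilon e_i|$, and the statement follows from $|\psi|\le1$. ∎

### A.2 Proof of Theorem 1

Let $R=\varepsilon EN+\sqrt{H\,EN}$. By Lemma 2, $R=O(n\varepsilon\log(1/\varepsilon))$.

Apply Lemma 1 to the $n$ differences $\psi(z_i)-E[\psi(z_i)\mid\text{past}]$, each multiplied by the mark of $i$. With Lemma 3, this gives

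$$E\sum_{i\in U_s}\psi(z_i)=\frac\varepsilon2\mu\,E\sum_{i\in U_s}e_i+O\Big(\sqrt{Hn}+\varepsilon^2E\sum_id_i+E\sum_ig(\varepsilon e_i)\Big).\tag{3}$$

We first bound the error term. Clearly $\sum_id_i\le2N$. The running value of $\sum_ig(\varepsilon e_i)$ changes only at open comparisons, and by at most $2\varepsilon$ each time. As the outcomes have bias $O(\varepsilon)$, Taylor's formula shows that each change has conditional mean $O(\varepsilon^2)$. Lemma 1 then gives $E\sum_ig(\varepsilon e_i)=O(\varepsilon R)$. The whole error in (3) is thus $O(n\varepsilon^2\log(1/\varepsilon))$.

We turn to the main term. Consider the comparisons between an unmarked item and an item marked 1. Let $Y$ be the number won by the unmarked item minus the number it lost. Each increment of $Y$ has conditional mean $O(\varepsilon)$, so $|EY|=O(R)$ by Lemma 1. Under $\omega^*$,

$$\sum_{i\in U_s}e_i-Y=\#\{\text{open comparisons that cross }U_s\}.$$

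Indeed, every crossing comparison is won by its item in $U_s$, and there are three cases.

- If both items are unmarked, the comparison contributes one to the left side if it crosses, and zero otherwise.
- If an unmarked $i$ meets an item marked 1, the two contributions cancel when $i\in U_s$. Otherwise $i$ loses, and the contribution is one.
- If an unmarked $i$ meets an item marked 0, the contribution is one when $i\in U_s$, and zero otherwise.

It remains to count the $N'$ crossing comparisons that are not open. These are the comparisons between an item marked 1 and an item marked 0. For fixed advice, the latter item wins with conditional probability at least $1/4$, yet under $\omega^*$ it never does. Lemma 1 gives $EN'/4\le\sqrt{2H\,EN'}$, that is, $EN'\le32H$.

Therefore $E\sum_{i\in U_s}e_i=E\,m_s+O(R+H)$. Substituting into (3) proves (2). ∎

## B Analysis of Balanced Sort

We first check that Algorithm 1 is well defined. Heads are closed under union and intersection. For a head $A$, the number $m(A)$ is the sum of the wins minus the losses of its members. Hence, for heads $A,A'$ and $j\le j'$,

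$$w_j(A\cap A')\,w_{j'}(A\cup A')\ge w_j(A)\,w_{j'}(A').$$

If $A$ maximizes $w_j$ and $A'$ maximizes $w_{j'}$, it follows that $A\cup A'$ maximizes $w_{j'}$. Thus largest maximizers exist, and $A_j\subseteq A_{j'}$.

Consequently, the list of Step 4 is consistent with all the outcomes. In a consistent list, adjacent items are related only if they were compared directly. Step 5 therefore compares only unrelated items, and it keeps the list consistent. After each insertion, the items processed so far form a chain of wins. The algorithm thus ends with a total order.

### B.1 A Single Block

**Lemma 4.** Let the outcomes be fair coins, fix $M$, and let $B\to\infty$. For every $j$,

$$E\big||A_j|-p_jB\big|=o(B),\qquad E\,m(A_j)\ge B\,h(p_j)-o(B).$$

*Proof.* The cases $j=0$ and $j=M$ are trivial. Let $\delta=1/\log B$.

When $a$ beats $b$, the heads containing $b$ but not $a$ disappear, and those containing $a$ but not $b$ double in weight. So $Z_j$ is multiplied by $1+x$, where $x=\pi_j(a)-\pi_j(b)$. The other outcome multiplies it by $1-x$. For a balanced pair, the expected change in $\log Z_j$ is $\frac12\log(1-x^2)\ge-\delta^2$.

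Distinct runs of Step 2 are consistent with disjoint, nonempty sets of total orders, so there are at most $B!$ runs. The expected number of comparisons equals the entropy of the run in bits, and is thus at most $\log_2B!$. Since $Z_j=1$ initially, at the end

$$E\log Z_j\ge-\delta^2\log_2B!=-o(B).$$

When no balanced pair remains, the pigeonhole principle shows that any set of pairwise unrelated items has size at most $W=\lceil1/\delta\rceil^M$. A head is determined by its lowest members, which are pairwise unrelated. There are hence at most $(B+1)^W=e^{o(B)}$ heads, and

$$E\log_2w_j(A_j)\ge-o(B).\tag{4}$$

Let $\alpha=|A_j|/B$, and let $D$ denote the binary relative entropy in bits. Then

$$\log_2w_j(A_j)=\big[m(A_j)-Bh(\alpha)\big]-B\,D(\alpha\,\|\,p_j).$$

Claim 1 with $\gamma=1/2$, summed over all sizes, gives $E\,2^{m(A_j)-Bh(\alpha)}\le B+1$. The bracket therefore has expectation at most $\log_2(B+1)$. By (4), $ED(\alpha\|p_j)\to0$, so $E|\alpha-p_j|\to0$ by Pinsker's inequality.

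As $D\ge0$, (4) also shows that the bracket has expectation at least $-o(B)$. The second statement follows from the continuity of $h$. ∎

### B.2 Proof of Theorem 2

Choose $M$ such that $|h(p)-h(p')|\le\eta/4$ whenever $|p-p'|\le3/M$. The run of Step 2 in one block is within total variation distance $\varepsilon B^2$ of a run with fair coins. By Lemma 4, we can choose $B$ and then $\varepsilon_0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $j$,

$$\Big|\frac{E|A_j|}B-p_j\Big|\le\frac1M,\qquad\frac{E\,m(A_j)}B\ge h(p_j)-\frac\eta4.\tag{5}$$

Let $P(j,l)$ consist of the sets $A_{j+1}$ of the first $l$ blocks and the sets $A_j$ of the other blocks. These are prefixes of the list of Step 4. Their expected sizes increase from $0$ to at least $n-B$ in steps of at most $B$. Given $s$, we can therefore fix $P=P(j,l)$ with $\big|E|P|-s\big|\le B$. The blocks are independent, so

$$E\big||P|-s\big|\le B+\sqrt{nB}.$$

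For large $n$, (5) puts $s/n$ within $3/M$ of both $p_j$ and $p_{j+1}$. The expected number of comparisons of Step 2 that cross $P$ is thus at least $n(h(s/n)-\eta/2)-B$.

In Step 5, the item initially at position $s+u$ can end in $U_s$ only if it wins $u$ comparisons in a row during its own insertion. This has probability at most $(3/4)^u$. Summing over $u\ge1$, we get

$$E|P\,\triangle\,U_s|\le B+\sqrt{nB}+6.$$

Each item takes part in fewer than $B$ comparisons in Step 2. Replacing $P$ by $U_s$ therefore loses at most $B(B+\sqrt{nB}+6)=o(n)$ crossing comparisons in expectation, uniformly in $s$. ∎

## C Analysis of General Dynamic Range

We prove Theorem 3. Given that the $(n+1)$-st Poisson point is at $L$, the first $n$ points, in random order, are i.i.d. uniform on $[0,L]$. By Markov's inequality, $L\le3n/\lambda$ with probability at least $1/2$. It thus suffices to treat the uniform model, with $L=n/\lambda$ and a deterministic algorithm. Put

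$$\delta=\min\{1/2,\ L/8\},\qquad\Lambda=\lambda\delta=\min\{\lambda/2,\ n/8\}.$$

**Lemma 5.** There are absolute constants $\kappa>0$ and $\Lambda_0\ge1$ such that, if $\Lambda\ge\Lambda_0$ and $n/4\le s\le3n/4$, then $P(|U_s\setminus V_s|>\kappa\Lambda)\ge1/2$.

*Proof.* Let $K=\lfloor\kappa\Lambda\rfloor$, with $\kappa<1$ small enough that

$$Q:=\sum_{j\le2K}\frac{(3\Lambda)^j}{j!}\le\Big(\frac{3e}{2\kappa}\Big)^{2\kappa\Lambda}\le e^{\Lambda/8}.$$

Let $t$ be the $s$-th largest parameter. Let $\mathcal E$ be the event that $t\in[\delta,L-\delta]$ and $|U_s\setminus V_s|\le K$. On this event, also $|V_s\setminus U_s|\le K$. The condition on $t$ fails with probability $e^{-\Omega(n)}$, and $n\ge8\Lambda$. It is therefore enough to prove that $P(\mathcal E)\le2e^{-\Lambda/8}$.

A complete run $\xi$ has likelihood $\ell_\xi(\theta)=\prod f(\theta_a-\theta_b)$, where $(a,b)$ ranges over its winner–loser pairs. For every $\theta\in\mathbb R^n$, we have $\sum_\xi\ell_\xi(\theta)=1$. The run determines $U_s$. Define

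$$\theta^x=\theta+x\mathbf 1_{U_s},\qquad F=\sum_{(a,b)\text{ crossing }U_s}f(\theta_b-\theta_a).$$

Every crossing comparison has its winner in $U_s$. Hence $\frac d{dx}\log\ell_\xi(\theta^x)=\sum f(\theta_b-\theta_a-x)$, summed over the crossing pairs. This derivative lies between $e^{-|x|}F$ and $e^{|x|}F$. Integrating, and using $\delta\le1/2$, we obtain

$$\ell_\xi(\theta)\le e^{-F\delta/2}\,\ell_\xi(\theta^{\delta}),\qquad\ell_\xi(\theta)\le e^{3F\delta/2}\,\ell_\xi(\theta^{-\delta}).\tag{6}$$

*Case $F\ge\lambda/2$.* On $\mathcal E$, at least $s-K$ coordinates of $\theta^\delta$ are at least $t+\delta$, and at most $s+K$ exceed $t$. So $\theta^\delta$ belongs to the set $S_+\subseteq[0,L+\delta]^n$ of vectors whose $(s-K)$-th and $(s+K+1)$-st largest coordinates differ by at least $\delta$.

Uniform spacings are exchangeable. Hence $S_+$ has the same volume as the set of vectors in this cube with at most $2K$ coordinates in $[0,\delta)$, namely

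$$\operatorname{vol}S_+=\sum_{j\le2K}\binom nj\delta^jL^{n-j}\le L^nQ.$$

For each fixed run, $\theta\mapsto\theta^\delta$ is a translation. By (6),

$$P(\mathcal E,\ F\ge\lambda/2)\le e^{-\Lambda/4}L^{-n}\sum_\xi\int_{S_+}\ell_\xi\le e^{-\Lambda/4}Q\le e^{-\Lambda/8}.$$

*Case $F<\lambda/2$.* On $\mathcal E$, a coordinate of $\theta^{-\delta}$ can lie outside $[0,L-\delta]$ only if its item belongs to $U_s\triangle V_s$. So $\theta^{-\delta}$ belongs to the set $S_-\subseteq[-\delta,L]^n$ of vectors with at most $2K$ such coordinates. Since $\delta\le L/8$,

$$\operatorname{vol}S_-=\sum_{j\le2K}\binom nj(2\delta)^j(L-\delta)^{n-j}\le L^ne^{-\Lambda}Q.$$

The same change of variables gives $P(\mathcal E,\ F<\lambda/2)\le e^{3\Lambda/4}e^{-\Lambda}Q\le e^{-\Lambda/8}$. ∎

*Proof of Theorem 3.* If $\Lambda\ge\Lambda_0$, Lemma 5 and (1) give $E\Delta=\Omega(\Lambda)$, as required.

Otherwise $\min\{\lambda,n\}<8\Lambda_0$, and it suffices to show that $E\Delta=\Omega(\min\{\lambda,1\})$. Consider two items that are adjacent in the true ranking. Their parameters differ by at most one with probability at least $1-e^{-\lambda}$.

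If both items receive their true ranks, they are adjacent in the output, so they were compared and the better one won. Given a gap of at most one, this has probability at most $f(1)<3/4$. There are $n-1$ such pairs, and each item belongs to at most two. Hence

$$E\Delta\ge\frac{n-1}{2n}\cdot\frac{1-e^{-\lambda}}4\ge\frac{1-e^{-\lambda}}{16}.$$

This completes the proof. ∎
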